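\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tP}{\tilde{\mathcal{P}}}
\newcommand{\ty}{\tilde{y}}

\title{Bounding the Error of Confidence-Based Sieving using a Single Event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When training labels are unreliable, a model's own class probabilities can help decide which samples to keep. The CONFES method does this by thresholding the \textit{confidence error}, and its main theorem bounds the probabilities of keeping a noisy label and of discarding a clean one. The published proof treats these mistakes through two separate chains of probability inequalities. We show that, after cancelling one term, both mistakes imply the same event: the model underrates the Bayes label. This gives a complete proof in three displayed lines, and it bounds the sum of the two error probabilities at no extra cost. The theorem needs one correction: the maximum and minimum in its printed thresholds must be interchanged. We give counterexamples to both cases as printed. We prove the corrected statement with the original hypotheses and constants, for every threshold that satisfies the inequality used in the published proof.
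\end{abstract}

\section{Introduction}
Large labeled datasets usually contain annotation mistakes, and a network that fits these mistakes generalizes worse. \textit{Sample sieving} addresses the problem by scoring each training sample and dropping those that look mislabeled. A sieve can fail in two ways: (I) it keeps a noisy label, or (II) it discards a clean one.

\citet{confes} score a sample by its \textit{confidence error}, the amount by which the model prefers its own prediction to the given label. Their Theorem~1, which we call the \textit{CONFES theorem}, bounds the probability of each failure under a margin condition. Its proof runs through fourteen displayed equations. For each failure in turn, it splits the event, introduces the approximation error, expands the noisy posterior, solves for a clean posterior, and substitutes the threshold. Most of this work disappears once one notices that, in both cases, the threshold tests the model's confidence in the same class, the Bayes label.

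\paragraph{Contributions.} This note makes three contributions:
\begin{itemize}
\item We prove both cases of the CONFES theorem, with the extrema in its thresholds corrected, from one event. The approximation bound and the margin condition are each used once, and no outside result is needed.
\item We show that the correction is unavoidable. As printed, with a maximum in Case~(I) and a minimum in Case~(II), both cases are false, even for a model with zero approximation error.
\item We obtain from the same lines a tight bound on the sum of the two errors, an extension to instance-dependent noise, and a weaker bound that does hold for the printed thresholds.
\end{itemize}

\section{Related Work}
The margin condition limits the probability mass near the decision boundary \citep{tsybakov}. A standard way to use it is to show that a mistake at a point forces the margin there to be no larger than the estimation error. \citet[Section~1]{audibert} argue in this way for plug-in classifiers, and our proof follows that pattern.

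The closest earlier work is by \citet{zheng}, who brought the margin condition to the detection of noisy labels. Their Theorem~2 bounds the probability that a correct label receives low confidence, and their Theorem~3 analyzes a likelihood ratio test (LRT) in two cases. The quantities $Q_j$ and $\psi$ below come from these theorems. \citet{xia} adapt the two-case analysis to multi-label data, and \citet{confes} adapt it to the confidence error.

Our Lemma~\ref{lem} is the estimate underlying Theorem~2 of \citet{zheng}, stated without reference to the observed label or to a global threshold, and we claim no novelty for that estimate. What we add is the reduction of both sieving errors to this one event, together with the correction of the thresholds.

\section{A Single Event for Both Sieving Errors}
We fix the notation, recall the metric and its thresholds, and then prove the error bounds.

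\subsection{Background}
Let $x$ be a random feature vector with true label $y$ and observed label $\ty$, both in $\{1,\dots,k\}$, where $k\ge2$. Table~\ref{tab:notation} defines the remaining symbols. We omit the argument $x$ when it is clear, break ties in favor of the smallest index, and take all functions to be measurable.

\begin{table}[ht]
\centering
\caption{Notation}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\cP_j=\Pr[y=j\mid x]$ & Clean posterior\\
$\tau_{lj}$, \ $\tau_*=\min_j\tau_{jj}$ & Probability that label $l$ is observed as $j$; least diagonal entry\\
$\tP_j=\Pr[\ty=j\mid x]=\sum_l\tau_{lj}\cP_l$ & Noisy posterior\\
$v=H^*(x)=\arg\max_j\cP_j$ & Bayes label\\
$w=\arg\max_{j\ne v}\cP_j$ & Runner-up label\\
$C^{(j)}$, \ $y'=\arg\max_jC^{(j)}$ & Softmax output of the model for class $j$; predicted label\\
$\epsilon=\sup_{x,j}|C^{(j)}-\tP_j|$ & Approximation error of the model\\
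$\psi=\Pr[\ty\ne v,\ y'\ne v]$ & Probability that both $\ty$ and $y'$ miss the Bayes label\\
\bottomrule
\end{tabular}
\end{table}

A label is called \textit{clean} if $\ty=v$ and \textit{noisy} otherwise. The \textit{multi-class Tsybakov condition} with constants $\mu\in(0,1]$ and $\beta,\gamma>0$ is the assumption \citep[Equation~4]{zheng} that
\begin{equation}\label{eq:tsy}
\Pr[\cP_v-\cP_w\le t]\le\beta t^\gamma\qquad\text{for all }0\le t\le\mu .
\end{equation}

\subsection{Confidence Error and Its Thresholds}
The confidence error of a sample is $E_C(x,\ty)=C^{(y')}-C^{(\ty)}$, and the sieve keeps the sample when $E_C\le\alpha$. Write
\begin{equation*}
Q_j=\tau_{jj}\cP_w+\sum_{l\ne j}\tau_{lj}\cP_l,
\end{equation*}
which is the sum defining $\tP_j$ with $\cP_j$ replaced by $\cP_w$. The expressions inside the two thresholds of the CONFES theorem are then
\begin{equation*}
a(x,\ty)=Q_{y'}-C^{(\ty)}\qquad\text{and}\qquad b(x,\ty)=C^{(y')}-Q_{\ty}.
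\end{equation*}

The printed statement takes $\alpha=\max_xa$ in Case~(I) and $\alpha=\min_xb$ in Case~(II). However, when the published proof substitutes the threshold, it drops the term $(\alpha-a)/\tau_{y'y'}$ from an upper bound in Case~(I), and the term $(b-\alpha)/\tau_{\ty\ty}$ in Case~(II). These steps require $\alpha\le a$ and $\alpha\ge b$, respectively, so the thresholds should read $\min_xa$ and $\max_xb$. We prove the theorem for all thresholds satisfying these inequalities. Section~\ref{sec:eval} refutes the printed version.

\subsection{Probability of Error}\label{sec:proof}
Assume throughout this subsection that \eqref{eq:tsy} holds and that $\epsilon<\mu\tau_*$. These are the hypotheses of the CONFES theorem.

\begin{lemma}\label{lem}
The event $U=\{C^{(v)}\le Q_v\}$ has probability at most $\beta(\epsilon/\tau_*)^\gamma$.
\end{lemma}
\begin{proof}
On $U$ we have
\begin{equation}\label{eq:key}
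\tau_{vv}(\cP_v-\cP_w)=\tP_v-Q_v\le\tP_v-C^{(v)}\le\epsilon .
\end{equation}
Apply \eqref{eq:tsy} with $t=\epsilon/\tau_*$.
\end{proof}

In words, the model can underrate the Bayes label by this much only near the decision boundary. Both sieving errors reduce to this event.

\begin{theorem}\label{thm}
Let the thresholds $\alpha_1,\alpha_2$ be constants or, more generally, functions of $(x,\ty)$.

Case (I): If $\alpha_1\le a(x,\ty)$ whenever $\ty\ne v=y'$, and in particular if $\alpha_1=\inf_xa(x,\ty)$, then
\begin{equation*}
\Pr[\ty\ne H^*(x),\ E_C(x,\ty)\le\alpha_1]\le\beta(\epsilon/\tau_*)^\gamma+\psi .
\end{equation*}

Case (II): If $\alpha_2\ge b(x,\ty)$ whenever $\ty=v$, and in particular if $\alpha_2=\sup_xb(x,\ty)$, then
\begin{equation*}
\Pr[\ty=H^*(x),\ E_C(x,\ty)>\alpha_2]\le\beta(\epsilon/\tau_*)^\gamma .
\end{equation*}

If both conditions hold, even the sum of the two probabilities is at most $\beta(\epsilon/\tau_*)^\gamma+\psi$.
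\end{theorem}

\begin{proof}
The errors of \textbf{Case (I)} with $y'\ne v$ have probability at most $\psi$, by definition. Those with $y'=v$ satisfy
\begin{equation}\label{eq:one}
C^{(v)}-C^{(\ty)}=E_C\le\alpha_1\le Q_v-C^{(\ty)} .
\end{equation}
The errors of \textbf{Case (II)} have $\ty=v$, so they satisfy
\begin{equation}\label{eq:two}
C^{(y')}-C^{(v)}=E_C>\alpha_2\ge C^{(y')}-Q_v .
\end{equation}
In either line, cancelling the common term gives $C^{(v)}\le Q_v$. These two sets of errors therefore lie in $U$, and they are disjoint because $\ty\ne v$ in one and $\ty=v$ in the other. Lemma~\ref{lem} gives all three bounds.
\end{proof}

This completes the proof, with the term $O(\epsilon)$ of the original statement made explicit as $\epsilon/\tau_*$. Nothing in the rest of the note is needed for it.

\subsection{Extensions}
\paragraph{Class-wise constants.} The published proof ends with the denominators $\tau_{y'y'}$ and $\tau_{\ty\ty}$, which vary with the sample. Both equal $\tau_{vv}$ for the errors in \eqref{eq:one} and \eqref{eq:two}, and our proof retains this information. By \eqref{eq:key}, those errors whose Bayes label is $j$ have total probability at most $\beta(\epsilon/\tau_{jj})^\gamma$.

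\paragraph{Instance-dependent noise.} Lines \eqref{eq:key}--\eqref{eq:two} concern one point $x$ at a time. Theorem~\ref{thm} thus holds unchanged for transition probabilities $\tau_{lj}(x)=\Pr[\ty=j\mid y=l,x]$, with $\tau_*=\inf_{x,j}\tau_{jj}(x)$.

\paragraph{Other thresholds.} Suppose only that $\alpha_1\le a+\delta$, or that $\alpha_2\ge b-\delta$, for a constant $\delta\ge0$. Then \eqref{eq:one}, or \eqref{eq:two}, gives $C^{(v)}\le Q_v+\delta$, and \eqref{eq:key} gives $\tau_{vv}(\cP_v-\cP_w)\le\epsilon+\delta$. The corresponding case of Theorem~\ref{thm} therefore holds with $\epsilon+\delta$ in place of $\epsilon$, provided $\epsilon+\delta\le\mu\tau_*$. This applies to the printed thresholds, with $\delta=\sup a-\inf a$ in Case~(I) and $\delta=\sup b-\inf b$ in Case~(II).

\section{Evaluation}\label{sec:eval}
We now check, on exactly computable examples, that the printed thresholds fail and that the bound on the sum of the errors is attained.

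\subsection{Setup}
All examples have three classes and pairflip noise of rate $40\%$, that is, $\tau_{jj}=0.6$ and $\tau_{12}=\tau_{23}=\tau_{31}=0.4$. In Examples A and B, $x$ is uniform on two points, with the posteriors in Table~\ref{tab:ex}. In each example $v=1$ and the two margins are $0.1$ and $0.05$, so \eqref{eq:tsy} holds with $\mu=\gamma=1$ and $\beta=10$.

For these two examples, let the model be any one with $\epsilon\le0.01$. Every such value of $\epsilon$, including $0$, is realized by the strictly positive output $C=\tP+(\epsilon,-\epsilon,0)$. The hypothesis $\epsilon<\mu\tau_*$ holds, and $\beta(\epsilon/\tau_*)^\gamma\le1/6$.

\begin{table}[ht]
\centering
\caption{Counterexamples to the printed thresholds}
\label{tab:ex}
\begin{tabular}{cccccc}
\toprule
Example & Point & $\cP$ & $\tP$ & $Q_1$ & $y'$\\
\midrule
A & $x_1$ & $(0.50,\,0.10,\,0.40)$ & $(0.46,\,0.26,\,0.28)$ & $0.40$ & $1$\\
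  & $x_2$ & $(0.40,\,0.25,\,0.35)$ & $(0.38,\,0.31,\,0.31)$ & $0.35$ & $1$\\
\midrule
B & $x_1$ & $(0.50,\,0.40,\,0.10)$ & $(0.34,\,0.44,\,0.22)$ & $0.28$ & $2$\\
  & $x_2$ & $(0.40,\,0.35,\,0.25)$ & $(0.34,\,0.37,\,0.29)$ & $0.31$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Results}
\paragraph{The printed Case (I) fails.} In Example A, $y'=v$ at both points, so $\psi=0$. For $j\in\{2,3\}$,
\[
E_C(x_2,j)\le0.09<0.11\le a(x_1,j)\le\max_xa(x,j).
\]
The printed threshold thus keeps every noisy label at $x_2$. The probability of error is at least $\frac12(0.31+0.31)=0.31$.

\paragraph{The printed Case (II) fails.} In Example B,
\[
E_C(x_1,1)\ge0.08>0.07\ge b(x_2,1)\ge\min_xb(x,1).
\]
The printed threshold thus discards every clean label at $x_1$. The probability of error is at least $\frac12\cdot0.34=0.17$.

Both lower bounds exceed $1/6$ and persist as $\epsilon\to0$ with the distribution fixed, so no choice of the constant in $O(\epsilon)$ repairs the printed statement. We held the label fixed in the extrema. Letting it vary as well can only raise the maximum and lower the minimum, so the same errors occur. They also occur if the extrema are restricted to noisy samples in Case~(I) and to clean samples in Case~(II), since only such samples were compared.

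\paragraph{Tightness.} Let $x\in[0,1]$ have distribution $\Pr[x\le t]=t^\gamma$, and let $\cP=(\frac{1+x}2,0,\frac{1-x}2)$. The margin is $x$, so \eqref{eq:tsy} holds with $\mu=\beta=1$, and
\[
\tP=(0.5+0.1x,\ 0.2+0.2x,\ 0.3-0.3x).
\]
For $0<\epsilon<0.1$, take $C=\tP+(-\epsilon,0,\epsilon)$. Then $y'=v=1$, $\psi=0$, and $C^{(1)}-Q_1=0.6x-\epsilon$. Use the sample-dependent thresholds $\alpha_1=a$ and $\alpha_2=b$. Whenever $x<\epsilon/0.6$, we have $C^{(1)}<Q_1$, so a noisy label has $E_C<a$ and a clean label has $E_C>b$. The two error probabilities therefore sum to at least $(\epsilon/0.6)^\gamma$, which is exactly the upper bound in Theorem~\ref{thm}.

\section{Discussion and Conclusion}
Apart from the samples counted by $\psi$, both errors of the confidence error sieve have one cause: the model's confidence in the Bayes label falls to $Q_v$ or below. The margin condition makes this rare, and the corrected CONFES theorem follows.

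\paragraph{This proof versus the published proof.} Lines \eqref{eq:key}--\eqref{eq:two} replace the two chains of \citet{confes}. The saving comes from cancelling the confidence shared by the metric and the threshold before any estimate is made. What remains does not mention the observed label, the predicted label, or the type of error, so it has to be bounded only once. Case~(II) also needs no split according to whether the prediction is correct.

\paragraph{Confidence error versus LRT.} The event $U$ governs the tests of \citet{zheng} as well. If $\ty=v$ and $C^{(\ty)}<\inf_xQ_{\ty}$, then $U$ occurs, so the version of their Theorem~2 quoted as Lemma~1 by \citet{confes} follows from our Lemma~\ref{lem}. For the ratio $C^{(\ty)}/C^{(y')}$, one cancels a common factor instead of a common term. A suspicious label makes this ratio small but makes the confidence error large. This is why the extrema that are appropriate for LRT must be interchanged for CONFES.

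As in the original theorem, the thresholds depend on the unknown posterior and noise rates, the two cases may require different thresholds, and $\psi$ need not be small. Extending the guarantee to the decreasing threshold schedule that CONFES uses during training is left for future work.

\end{document}
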